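# Nearly Strong Optimization in Quantum Models of Finite-State Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic process need not have a pure-state quantum model that majorizes all the others. We determine, up to lower-order factors, how large this failure can be. Every process with at most $n$ causal states has one model whose Lorenz curve is within a factor $O(\log n)$ of every other model's, while explicit Markov chains force a factor $\Omega(\log n/\log\log n)$. One model also comes within $\frac{\alpha}{\alpha-1}(\frac12\log\log n+3)$ bits of the optimal Rényi memory at all orders $\alpha>1$. The $\log\log n$ growth is unavoidable on every subinterval of $(1,3/2)$.

## I. Introduction

A simulator of a correlated process must carry information from one step to the next, and there are many ways to price that information. A designer who does not know which price will apply would like a simulator that is economical under all of them.

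Classical prediction offers one. Loomis and Crutchfield [1] showed that the stationary distribution of the ε-machine [2] majorizes that of every other finite unifilar model of the same process. The ε-machine is *strongly minimal*, and so minimizes every Rényi memory.

Quantum models, such as the $q$-machine, need less memory [3, 4], but they lose this property. Reference [1] exhibited a three-state Markov chain with no strongly minimal quantum model. Liu *et al.* [5] found further three-state examples by allowing complex phases. Later lower bounds, valid for general quantum generators, treat dimension [6] or von Neumann entropy [7] separately. To our knowledge, no earlier work bounds how close one model can come to all the competing optima as the process grows.

Here, we answer that question for the majorization order itself and for Rényi orders above one. For processes with at most $n$ causal states, strong minimality can always be restored up to a factor $3(\log n+2)$. The $q$-machine does not achieve this: it can miss by a factor $n^{1/5}/2$. We then construct Markov chains on which every model misses by a factor $\Omega(\log n/\log\log n)$. The same chains, with other parameters, show that covering an interval of Rényi orders in $(1,3/2)$ costs $\Theta(\log\log n)$ bits in the worst case. They also give a trade-off between statistical memory and min-memory.

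Several tools are borrowed. Approximate majorization, and the combination of optimizers at geometrically spaced scales, come from resource allocation [8]. Lowering a matrix's rank by choosing phases is the subject of phaseless rank [9], and our basic matrix is a relative of Gold's three-valued correlation functions [10]. Rank bounds from rescaling and a spectral gap go back to Forster [11]; see also Ref. [12]. The new ingredients are a switching construction that combines pure-state models into an irreducible one, and an inequality showing that many different quantum advantages can draw on a single shared budget.

## II. Models and approximate majorization

Throughout, $\mathbb P$ is a process over a finite alphabet whose ε-machine is irreducible and has at most $n$ states, with $n\ge2$. Logarithms are base 2.

**Definition 1 (Amplitude machine).** An *amplitude machine* for $\mathbb P$ has a finite set of labels $s$, each assigned a causal state $\sigma(s)$. It has amplitudes $a(s,x)\in\mathbb C$ with $|a(s,x)|^2=\mathbb P(x|\sigma(s))$. When $a(s,x)\neq0$, it has a next label $f(s,x)$, whose causal state is the ε-machine's successor of $\sigma(s)$ on $x$.

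The machine is *synchronizing* if any two labels with the same causal state are sent to a common label by some word of positive probability.

We extend $a$ and $f$ to words by multiplying amplitudes along paths. Terms with zero amplitude are omitted from sums.

**Definition 2 (Pure-state quantum model [1]).** A *model* $\mathbf M$ is an irreducible amplitude machine, together with unit vectors $|\eta_s\rangle$ spanning a Hilbert space and Kraus operators such that
$$
K^{(x)}|\eta_s\rangle=a(s,x)|\eta_{f(s,x)}\rangle,\qquad \sum_xK^{(x)\dagger}K^{(x)}=I .
$$
The Kraus operators must have a unique stationary state. This is $\rho_{\mathbf M}=\sum_s\Pr(s)|\eta_s\rangle\langle\eta_s|$, where $\Pr$ is the stationary distribution of the labels.

The assignment $\sigma$ is no restriction, since merging the equivalent states of any finite predictive model gives the ε-machine [1, Lemma 1]. A model may have arbitrarily many labels per causal state.

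The Gram matrix $G(s,s')=\langle\eta_s|\eta_{s'}\rangle$ satisfies
$$
G(s,s')=\sum_x\overline{a(s,x)}\,a(s',x)\,G\big(f(s,x),f(s',x)\big). \tag{1}
$$
The *weighted Gram matrix* $\sqrt{\Pr(s)\Pr(s')}\,G(s,s')$ has the same nonzero eigenvalues as $\rho_{\mathbf M}$.

The following lemma adapts the existence argument of Refs. [5, 13] to machines with extra labels.

**Lemma 1 (Realization).** Give a word $w$ the weight $|a(s,w)a(s',w)|$, for fixed labels $s,s'$.

1. The total weight of the length-$t$ words that lead $s,s'$ to different causal states tends to zero as $t\to\infty$. If the machine is synchronizing, so does the weight of those that lead to different labels.
2. A synchronizing machine admits vectors and Kraus operators satisfying the equations of Definition 2. It has one recurrent class, and its restriction to that class is a model.

*Proof.* For part 1, the total weight in question is at most one and nonincreasing in $t$, by Cauchy–Schwarz. Its maximum over pairs is submultiplicative in $t$, because merged pairs stay merged. So it suffices that each pair has weight below one for some $t$. Different causal states have different word distributions, which makes Cauchy–Schwarz strict. Labels with equal causal states have weight zero in the first claim, and have a merging word in the second.

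For part 2, the right side of Eq. (1) maps the compact convex set of positive semidefinite matrices with unit diagonal into itself. Take a fixed point and vectors with that Gram matrix. The map $|\eta_s\rangle\mapsto\sum_xa(s,x)|x\rangle|\eta_{f(s,x)}\rangle$ preserves inner products, and so defines the Kraus operators. Every recurrent class covers all causal states, so synchronization allows only one.

Restrict to this class. By part 1, repeated use of the channel brings each $|\eta_s\rangle\langle\eta_{s'}|$ arbitrarily close to the span of the projectors $|\eta_s\rangle\langle\eta_s|$. Every fixed operator therefore lies in that span. Time averaging sends each projector to $\rho_{\mathbf M}$, so the stationary state is unique. $\square$

Models with one label per causal state are synchronizing. They include the phase-enhanced models of Ref. [5] and the $q$-machine $\mathbf Q$, which has nonnegative amplitudes and dimension at most $n$.

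List the eigenvalues of $\rho_{\mathbf M}$ as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. The Lorenz curve
$$
\Lambda_{\mathbf M}(k)=\sum_{i\le k}\lambda_i(\mathbf M)
$$
is the largest probability of finding the memory in a $k$-dimensional subspace.

**Definition 3 ($\kappa$-Strong minimum).** A model $\mathbf M$ is *$\kappa$-strongly minimal* if $\kappa\Lambda_{\mathbf M}(k)\ge\Lambda_{\mathbf M'}(k)$ for every $k$ and every model $\mathbf M'$ of the same process.

The case $\kappa=1$ is strong minimality.

The Rényi memory is $S_\alpha(\mathbf M)=\frac1{1-\alpha}\log\sum_i\lambda_i^\alpha$. Its limits $S=S_1$ and $S_\infty=-\log\lambda_1$ are the statistical memory and the min-memory. We write
$$
C_q^{(\alpha)}=\inf_{\mathbf M}S_\alpha(\mathbf M),\qquad
\Delta_\alpha(\mathbf M)=S_\alpha(\mathbf M)-C_q^{(\alpha)} .
$$
For $\alpha>1$ we use $\gamma=1-1/\alpha$, so that $S_\alpha=-\gamma^{-1}\log\|\lambda\|_\alpha$.

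## III. Nearly strong minimality

A direct sum of models inherits part of each summand's advantage. However, it is reducible, and so is not a model. The next lemma repairs this by letting rare output words switch the simulator between summands.

**Lemma 2 (Switching).**

1. Let $\mathbf M_1,\dots,\mathbf M_m$ be synchronizing models of $\mathbb P$, let $(p_j)$ be a positive probability vector, and let $\varepsilon>0$. There is a model $\mathbf M$ of $\mathbb P$ with
$$
\lambda_i(\mathbf M)\ge(1-\varepsilon)p_j\lambda_i(\mathbf M_j)\quad\text{for all }i,j,
$$
$$
S(\mathbf M)\le H(p)+\sum_jp_jS(\mathbf M_j)+\varepsilon .
$$
2. Fix a Ky Fan or Schatten norm. For every model $\mathbf M_1$ there is a synchronizing model $\mathbf M$ of the same process with $\|\rho_{\mathbf M}\|\ge\frac34\|\rho_{\mathbf M_1}\|$.

Appendix A gives the proof. Note that $\Lambda_{\mathbf M}(k)$ is the Ky Fan $k$-norm of $\rho_{\mathbf M}$.

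**Theorem 1 (Nearly strong minimality).** Every process with at most $n$ causal states has a $3(\log n+2)$-strongly minimal model.

*Proof.* Let $\Lambda^*=\sup_{\mathbf M}\Lambda_{\mathbf M}$ and $m=\lceil\log n\rceil+1$. For $0\le j<m$, part 2 of Lemma 2 gives a synchronizing model with $\Lambda(2^j)\ge0.7\,\Lambda^*(2^j)$. Combining these with equal weights gives a model with
$$
\Lambda_{\mathbf M}(2^j)\ge\tfrac2{3m}\Lambda^*(2^j)\qquad(0\le j<m).
$$
For $2^j\le k<2^{j+1}$, concavity of Lorenz curves gives $\Lambda^*(k)\le2\Lambda^*(2^j)$. For $k\ge2^{m-1}$, the $q$-machine gives $\Lambda^*(k)=\Lambda^*(2^{m-1})=1$. Hence $\mathbf M$ is $3m$-strongly minimal. $\square$

The same argument handles any $m$ prescribed orders above one with $\Delta_\alpha\le\gamma^{-1}(\log m+1)$, whatever the size of the process. To handle all such orders, about $\sqrt{\log n}$ models suffice.

**Theorem 2 (Simultaneous Rényi optimization).** Every process with at most $n$ causal states has a model with
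$$
\Delta_\alpha(\mathbf M)\le\frac\alpha{\alpha-1}\Big(\tfrac12\log\log n+3\Big)\quad\text{for all }\alpha\in(1,\infty].
$$

*Proof.* For $\gamma\in[0,1]$, put $h_{\mathbf M}(\gamma)=\log\|\lambda(\mathbf M)\|_{1/(1-\gamma)}$ and $h=\sup_{\mathbf M}h_{\mathbf M}$. These functions are nonincreasing, vanish at zero, and are convex by Hölder's inequality. The $q$-machine gives $h(\gamma)\ge-\gamma\log n$. So the right derivative $h'$ lies in $[-\log n,0]$.

Let $m=\lceil\sqrt{\log n}\,\rceil$. The increasing function $\gamma+h'(\gamma)/\log n$ takes values in $[-1,1]$. Cut that range into $m$ equal parts. Their preimages are intervals whose closures cover $[0,1]$. If one has length $u$, and $h'$ varies on it by $v$, then $u+v/\log n\le2/m$, and so $uv\le1$. Every $\gamma$ in the closed interval with midpoint $\gamma_j$ thus satisfies
$$
h(\gamma)+h(2\gamma_j-\gamma)-2h(\gamma_j)\le\tfrac12 .
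$$

Since $3/4>2^{-1/2}$, Lemma 2 supplies a synchronizing $\mathbf M_j$ with $h_{\mathbf M_j}(\gamma_j)\ge h(\gamma_j)-\frac12$. On the same interval, convexity gives
$$
h_{\mathbf M_j}(\gamma)\ge2h_{\mathbf M_j}(\gamma_j)-h(2\gamma_j-\gamma)\ge h(\gamma)-\tfrac32 .
$$
Combining the $\mathbf M_j$ with equal weights yields $h_{\mathbf M}\ge h-\log m-2$ everywhere. Divide by $\gamma$ and use $\log m\le\frac12\log\log n+1$. $\square$

This bound diverges at $\alpha=1$. The statistical memory can still be traded against the min-memory, starting from any synchronizing model.

**Theorem 3 (Statistical memory and min-memory).** For every synchronizing model $\mathbf M_0$ and every $y>0$, there is a model with
$$
\Delta_\infty(\mathbf M)\le y+1,\qquad S(\mathbf M)\le S(\mathbf M_0)+2^{-y}\log n+2 .
$$

*Proof.* We first recall the fidelity bound of Ref. [14]. In any model, iterating Eq. (1) gives $|G(s,s')|\le\sum_{|w|=t}\sqrt{\mathbb P(w|s)\mathbb P(w|s')}$. By Lemma 1, the right side tends to the $q$-machine's overlap between $\sigma(s)$ and $\sigma(s')$.

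The weighted Gram matrix is therefore dominated entrywise, in modulus, by that of an ensemble with average state $\rho_{\mathbf Q}$. So $\mathbf Q$ maximizes $\lambda_1$. Now apply Lemma 2 to $\mathbf Q$ and $\mathbf M_0$, with weights $2^{-y}$ and $1-2^{-y}$ and with $\varepsilon=\frac12$. $\square$

## IV. Incompatible quantum advantages

Switching among $m$ models retains a fraction $1/m$ of each one's advantage. We now build processes for which no other method does essentially better. We begin with a chain that has two competing models.

Let $2\le D\le q$ be powers of two. Choose an additive subgroup $V\subseteq\mathbb F_q$ of order $D$, with character group $\widehat V$, and a nontrivial additive character $\chi$ of $\mathbb F_q$. Put
$$
\Gamma=\mathbb F_q^4\times\widehat V,\qquad N=|\Gamma|=q^4D,\qquad d=q^2D .
$$
For $v\in V$, define a $\pm1$-valued function on $\Gamma$ by
$$
\varphi_v(y_1,y_2,y_3,y_4,\psi)=\chi\big((y_1+vy_3)(y_2+vy_4)\big)\,\psi(v).
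$$
The *$(q,D)$-block* consists of the symmetric $\Gamma\times\Gamma$ matrices
$$
F_{xz}=\frac1D\sum_{v\in V}\varphi_v(x+z),\qquad B_{xz}=|F_{xz}|,\qquad E=B-\frac JD,
$$
where $J$ is the all-ones matrix.

**Lemma 3 (Block spectrum).** The matrix $B$ has entries $0,1$ and row sums $N/D$. Every nonzero eigenvalue of $E$ has modulus $N/d$, and $\operatorname{rank}F\le d$.

*Proof.* We have
$$
\varphi_0\varphi_v=\chi\big(v(y_1y_4+y_2y_3)+v^2y_3y_4\big)\psi(v).
$$
Squaring is additive in characteristic two, so this is a character of $V$ as a function of $v$. Its average over $v$ is $0$ or $1$, and equals the entry of $B$. Hence $E$ is given by the function $D^{-1}\sum_{v\ne0}\varphi_0\varphi_v$.

A matrix depending only on $x+z$ has as eigenvalues $N$ times the Fourier coefficients of its defining function. Consider the coefficient of $E$ at the character $\chi(\xi\cdot y)\psi(v')$. Averaging over $\psi$ leaves only the term $v=v'$. If $v'=0$, the coefficient vanishes, which gives the row sums. Otherwise, averaging over $y_1,y_2$ forces $vy_4=\xi_1$ and $vy_3=\xi_2$. The coefficient then has modulus $1/(Dq^2)=1/d$.

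Finally, $\varphi_v$ is a character times a function of two linear forms. It has at most $q^2$ nonzero Fourier coefficients, so $\operatorname{rank}F\le q^2D$. $\square$

Consider the Markov chain with transition matrix $DB/N$. Amplitudes proportional to $F$ give a model of dimension at most $d$. Amplitudes proportional to $B$ give the $q$-machine, whose stationary state is $DB^2/N^2$. It has one eigenvalue $1/D$, and its other nonzero eigenvalues equal $1/N$.

For $D=q$ we get $N=q^5$ and $\Lambda_{\mathbf Q}(d)\le2/q$, while the signed model has $\Lambda(d)=1$. So the $q$-machine can miss strong minimality by a factor $N^{1/5}/2$.

To obtain many competing models, we run several blocks side by side.

**Definition 4 (Product chain).** Given finitely many blocks $(q_t,D_t)$, put $N=\prod_tN_t$ and $B=\bigotimes_tB_t$. For a set $U$ of blocks, put
$$
d_U=\prod_{t\in U}d_t,\qquad \mu_U=\prod_{t\notin U}D_t^{-1}.
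$$
The *product chain* has alphabet $\prod_t\Gamma_t$ and transition matrix $B/(\mu_\emptyset N)$. A set $T$ of blocks is *$\delta$-isolated* if
$$
\sum_{U\ne T}\mu_U\min(1,d_T/d_U)\le\delta\mu_T .
$$

By Lemma 3, the transition matrix is symmetric and its eigenvalue $1$ is simple. The chain is therefore irreducible, has uniform stationary distribution, and has at most $N$ causal states.

Each set $T$ gives a model $\mathbf M_T$. Take the amplitudes $a(x,z)$ proportional to the tensor product of $F_t$ for $t\in T$ and $B_t$ for $t\notin T$. Let $|\eta_x\rangle=\sum_za(x,z)|z\rangle$ and $K^{(z)}=|\eta_z\rangle\langle z|$, restricted to the span of these states. The stationary state is a tensor product of the single-block states above, so
$$
\Lambda_{\mathbf M_T}(d_T)\ge\mu_T . \tag{2}
$$

For isolated $T$ this is almost optimal. More importantly, the fractions of these optima that one model attains sum to at most about one.

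**Lemma 4 (Exclusion).** Every model of a product chain satisfies
$$
\Lambda(k)\le\sum_U\mu_U\min(1,k/d_U)\quad\text{for all }k. \tag{3}
$$
If $T_1,\dots,T_m$ are distinct and $\delta$-isolated, with $\delta\le1$, then for every integer $R\ge1$,
$$
\sum_{j=1}^m\frac{\Lambda(Rd_{T_j})}{\mu_{T_j}}\le1+4m^2R\sqrt\delta . \tag{4}
$$

Appendix B gives the proof, which uses neither purity nor unifilarity. The lower bounds below therefore apply to any finite-dimensional stationary hidden quantum Markov model of these chains.

## V. Limits to nearly strong minimality

First we choose blocks so that every subset is isolated.

**Theorem 4 (Limit on approximate majorization).** For all sufficiently large $n$, there is a Markov chain with at most $n$ states that has no $\kappa$-strongly minimal model with
$$
\kappa<\frac{\log n}{100\log\log n}.
$$

*Proof.* Let $m=2^g$ and $Q=64m^4$. Take blocks $q_t=D_t=Q^{2^t}$ for $0\le t<g$. Identify $U$ with the integer $j=\sum_{t\in U}2^t$. Then
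$$
d_U=Q^{3j},\qquad\mu_U=Q^{j-m+1}.
$$
The isolation sum of any set $T$, divided by $\mu_T$, is at most
$$
\sum_{i\ge1}\big(Q^{-i}+Q^{-2i}\big)\le\frac2{Q-1}\le\frac1{16m^4}.
$$
Equation (4) with $R=1$ gives $\sum_T\Lambda(d_T)/\mu_T\le2$ for every model. By Eq. (2), a $\kappa$-strong minimum makes each of the $m$ terms at least $1/\kappa$. Thus $\kappa\ge m/2$.

The number of states satisfies $\log N=5(m-1)(6+4\log m)$. The largest $g$ with $N\le n$ has $m\ge(1-o(1))\log n/(40\log\log n)$. $\square$

For Rényi memories, we tune each block to change its preferred model at a different order.

**Theorem 5 (Limit on simultaneous Rényi optimization).** Fix a closed interval $I\subset(1,3/2)$ of positive length. For all sufficiently large $n$, there is a Markov chain with at most $n$ states such that every model has an order $\alpha\in I$ with
$$
\Delta_\alpha(\mathbf M)\ge\frac{\log\log n-\log\log\log n-O_I(1)}{2(\alpha-1)} .
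$$

*Proof.* The interval $I$ corresponds to $\gamma\in[\gamma_-,\gamma_+]\subset(0,1/3)$. For $m\ge2$, put
$$
R=m^{\lceil1/\gamma_-\rceil},\qquad\delta=(4m^2R)^{-2}.
$$
Let $b$ be the least even integer with $8\cdot2^{-b/2}\le\delta$, so that $b=O_I(\log m)$. Choose even integers $\nu=O_I(mb)$ and $r$ with
$$
\gamma_-\nu\le r-b(m+1),\qquad r\le\gamma_+\nu .
$$
For $1\le t\le m$, take $D_t=2^{r-bt}$ and $q_t=(2^\nu/D_t)^{1/2}$. These blocks are admissible because $\gamma_+<1/3$. Each has $d_t=2^\nu$, and $\log N\le2\nu m=O_I(m^2\log m)$.

For $1\le j\le m$, let $T_j=\{1,\dots,j\}$ and $\gamma_j=(r-b(j+\frac12))/\nu\in[\gamma_-,\gamma_+]$. Then $\mu_Ud_U^{-\gamma_j}=\mu_\emptyset\prod_{t\in U}2^{b(j+1/2-t)}$, and so
$$
\sum_{U\ne T_j}\frac{\mu_Ud_U^{-\gamma_j}}{\mu_{T_j}d_{T_j}^{-\gamma_j}}
=\prod_t\big(1+2^{-b|j+1/2-t|}\big)-1\le e^{4\cdot2^{-b/2}}-1\le\delta . \tag{5}
$$
Since $\min(1,u)\le u^{\gamma_j}$, each $T_j$ is $\delta$-isolated.

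Now fix a model. By Eq. (4), some $j$ has $\Lambda(Rd_{T_j})\le p\mu_{T_j}$, where $p=2/m$. Write $\mu,d,\gamma,\alpha$ for the values belonging to this $j$. Concavity gives $\Lambda(k)\le p\mu\max(1,k/(Rd))$. Combining this with Eq. (3), separately for $k\le Rd$ and $k>Rd$, gives
$$
\Lambda(k)\le\sum_{U\ne T_j}\mu_U\min\Big(1,\frac k{d_U}\Big)
+\mu\min\Big(p,\frac kd\Big)+\mu\min\Big(1,\frac{pk}{Rd}\Big).
$$

A function $\min(u,vk)$ is the Lorenz curve of a nonincreasing vector with sum $u$ and entries at most $v$. That vector has $\alpha$-norm at most $u^{1-\gamma}v^\gamma$. The spectrum is thus weakly majorized by a sum of such vectors. The $\alpha$-norm is monotone under weak majorization [15], so the triangle inequality and Eq. (5) give
$$
\|\lambda\|_\alpha\le\mu d^{-\gamma}\big[\delta+p^{1-\gamma}+(p/R)^\gamma\big]\le4m^{-1/\alpha}\mu d^{-\gamma}.
$$

On the other hand, Eq. (2) and Hölder's inequality give $\|\lambda(\mathbf M_{T_j})\|_\alpha\ge\mu d^{-\gamma}$. Therefore $\Delta_\alpha\ge(\log m-2\alpha)/(\alpha-1)$. Finally, $N\le n$ permits $m=\Omega_I(\sqrt{\log n/\log\log n})$. $\square$

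A single block shows that the term $2^{-y}\log n$ in Theorem 3 has the right order.

**Theorem 6 (Limit on trading statistical memory for min-memory).** Let $q\ge16$ be a power of $16$. The chain of the $(q,q)$-block has $n=q^5$ states, and each of its models satisfies
$$
\Delta_1(\mathbf M)\ge\tfrac1{20}\,2^{-\Delta_\infty(\mathbf M)}\log n-11 .
$$

*Proof.* Here $d=q^3$, and both sets of blocks are $q^{-1}$-isolated. With $R=q^{1/4}$, Lemma 4 gives
$$
\Lambda(k)\le\frac1q+\frac kd,\qquad1-\Lambda(Rd)\ge q\lambda_1-\frac{16}R .
$$
Since $\lambda_i\le1/i$,
$$
S\ln2\ge\sum_i\lambda_i\ln i=\int_1^\infty\frac{1-\Lambda(\lfloor u\rfloor)}u\,du .
$$
Use the first bound on $[1,d]$ and the second on $[d,Rd]$. This gives
$$
S\ge\Big(1-\frac1q\Big)\log d-\log e+\Big(q\lambda_1-\frac{16}R\Big)\log R\ge\log d+q\lambda_1\log R-11 .
$$
The two single-block models show that $C_q^{(1)}\le\log d$ and $C_q^{(\infty)}\le\log q$. The latter implies $q\lambda_1\ge2^{-\Delta_\infty}$. Finally, $\log R=\frac1{20}\log n$. $\square$

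## VI. Concluding remarks

For processes with at most $n$ causal states, we showed that:

1. In the worst case, the best model misses strong minimality by a factor $(\log n)^{1-o(1)}$. The $q$-machine can miss by a power of $n$.
2. Any fixed finite set of Rényi orders above one can be optimized together to within a constant. For a fixed closed interval in $(1,3/2)$ of positive length, the worst-case cost is $\Theta(\log\log n)$ bits.
3. Starting from a synchronizing model, min-memory within $y+1$ bits of optimal costs at most $2^{-y}\log n+2$ further bits of statistical memory. Up to constants, some chains require this much.

Some gaps remain. Theorems 1 and 4 differ by a factor of order $\log\log n$, and the leading constants of Theorems 2 and 5 differ by the factor $\alpha$. We do not know whether Theorem 5 holds for intervals beyond $3/2$, or whether Theorem 3 holds without synchronization. The switched models may also have very large dimension, and our upper bounds say nothing about orders below one.

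## Appendix A: Switching between models

Here, we prove Lemma 2.

Suppose first that the ε-machine is a deterministic cycle. By Eq. (1), vectors belonging to different causal states are orthogonal. So the ε-machine's uniform spectrum majorizes that of every model. The labels of a model form a cycle and never merge, so every synchronizing model has that uniform spectrum. Both claims follow.

Otherwise, every path of $n$ steps includes a transition of probability below one. Word probabilities then decay exponentially with length. We let a length $\ell$ tend to infinity, with the process and the given models fixed.

**Triggers.** Choose a set $\mathcal U$ of positive-probability words of length $\ell$, with total probability $\theta\in[\ell^{-4},2\ell^{-4}]$. Call an occurrence of one of these words a *trigger*.

Some causal state emits a word of $\mathcal U$ with probability at least $\theta$. That state is reached from any other within $n$ steps, with probability bounded below. So, from every causal state, the expected wait for a trigger lying wholly in the future is $O(\ell/\theta)$.

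Let $\omega(u)$ be the stationary probability that the most recently completed trigger is $u$. Summing over its completion time gives $\omega(u)\le\mathbb P(u)\,O(\ell/\theta)$, which tends to zero uniformly in $u$. We can therefore partition $\mathcal U$ into sets $\mathcal U_j$ with $\omega(\mathcal U_j)\to p_j$.

**The machine.** For each $j$ and each causal state $\sigma$, fix a label $s_j(\sigma)$ of $\mathbf M_j$ with that causal state. Fix also a unit complex number $e_j(s)$ for each label of $\mathbf M_j$.

The new labels are triples $(j,s,v)$, where $s$ is a label of $\mathbf M_j$ and $v$ is a word of length less than $\ell$. On output $x$, put $s'=f_j(s,x)$, and let $v'$ be $vx$ truncated to its last $\ell-1$ symbols. The transitions are:

- If $vx\notin\mathcal U$, move to $(j,s',v')$ with amplitude $a_j(s,x)$.
- If $vx\in\mathcal U_i$, move to $(i,s_i(\sigma(s')),v')$ with amplitude $a_j(s,x)e_j(s')$.

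This is an amplitude machine for $\mathbb P$. It is synchronizing, because a word ending in a full trigger merges labels with the same causal state. Lemma 1 gives vectors $\xi_{j,s,v}$ for all labels, and a model $\mathbf M$ on the recurrent ones. Write $\zeta_{j,s}=\xi_{j,s,\emptyset}$.

**The stationary state.** Let $\beta$ be the probability, from $(j,s,v)$, of completing a trigger within $\ell-1$ steps. On all other words of length $\ell-1$, the labels $(j,s,v)$ and $(j,s,\emptyset)$ have equal amplitudes and reach the same label. Thus $\|\xi_{j,s,v}-\zeta_{j,s}\|^2\le4\beta$. The stationary mean of $\beta$ is at most $\ell\theta$. If $\nu_j(s)$ is the stationary probability of $(j,s)$, then
$$
\Big\|\rho_{\mathbf M}-\sum_{j,s}\nu_j(s)|\zeta_{j,s}\rangle\langle\zeta_{j,s}|\Big\|_1\le4\sqrt{\ell\theta}=O(\ell^{-3/2}).
$$
The dimension is $2^{O(\ell)}$. By Fannes' inequality [16], these two states have entropies differing by $O(\ell^{-1/2})$.

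The vector $\nu_j$ has mass $\omega(\mathcal U_j)$. One step of the label chain of $\mathbf M_j$ changes it by at most $2\theta$ in $1$-norm, since only triggers alter that dynamic. By irreducibility, $\nu_j\to p_j\Pr_j$. Hence, up to $o(1)$ in trace norm and in entropy, $\rho_{\mathbf M}$ equals
$$
\sum_jp_j\tilde\rho_j,\qquad\tilde\rho_j=\sum_s\Pr\nolimits_j(s)|\zeta_{j,s}\rangle\langle\zeta_{j,s}| . \tag{6}
$$

**The overlaps.** Fix $j$. Let $\mathcal W$ consist of the words whose first trigger ends at their last symbol. This set is prefix-free and has probability one from every label. For a matrix $Z$ indexed by the labels of $\mathbf M_j$, define
$$
\mathcal R(Z)(s,s')=\sum_{w\in\mathcal W}\overline{a_j(s,w)}\,a_j(s',w)\,Z\big(f_j(s,w),f_j(s',w)\big).
$$
The map $\mathcal R$ preserves positive semidefiniteness. Iterating Eq. (1) until the first trigger gives $\mathcal R(G_j)=G_j$. The remainder in this iteration vanishes by Cauchy–Schwarz.

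Expand $\langle\zeta_{j,s}|\zeta_{j,s'}\rangle$ in the same way. Paths that reach the same causal state merge at the trigger. Words in $\mathcal W$ have length at least $\ell$, so the remaining paths have weight $o(1)$, by Lemma 1. Therefore, uniformly in the choice of phases,
$$
\langle\zeta_{j,s}|\zeta_{j,s'}\rangle=\mathcal R(Z_e)(s,s')+o(1),\qquad Z_e(s,s')=\overline{e_j(s)}\,e_j(s'). \tag{7}
$$

**Part 1.** Take all phases equal to one. The matrices $Z_e$ and $G_j$ agree on the diagonal, and $\mathbf M_j$ is synchronizing. Lemma 1 then gives $\mathcal R(Z_e)=G_j+o(1)$. So the spectrum of $\tilde\rho_j$ tends to that of $\mathbf M_j$.

The state in Eq. (6) dominates each $p_j\tilde\rho_j$, and its entropy is at most $H(p)+\sum_jp_jS(\tilde\rho_j)$. Each $\mathbf M_j$ has finitely many nonzero eigenvalues, so both claims hold for large $\ell$.

**Part 2.** Take $m=1$. We use the Gaussian rounding behind the complex little Grothendieck inequality [17]. Let $g$ be a standard complex Gaussian vector, put $g_s=\langle g|\eta_s\rangle$, and take $e(s)=g_s/|g_s|$.

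The orthogonal projection of the random variable $e(s)$ onto the span of the $g_{s'}$ is $(\sqrt\pi/2)g_s$. Hence $\mathbb EZ_e-\frac\pi4G_1$ is the Gram matrix of the remainders, and is positive semidefinite. It follows that $\mathbb E\,\mathcal R(Z_e)\succeq\frac\pi4G_1$.

Pass to weighted Gram matrices. The chosen norm is convex, and monotone on positive matrices. By Eqs. (6) and (7), some choice of phases gives $\|\rho_{\mathbf M}\|\ge\frac\pi4\|\rho_{\mathbf M_1}\|-o(1)$. Since $\pi/4>3/4$, this completes the proof. $\square$

## Appendix B: The exclusion inequality

Here, we prove Lemma 4. Unmarked norms and inner products of matrices are Hilbert–Schmidt, and $\circ$ is the entrywise product.

Let $E_U$ be the tensor product of $E_t$ for $t\in U$ and $J_t$ for $t\notin U$. By Lemma 3,
$$
B=\sum_U\mu_UE_U,\qquad|(E_U)_{xz}|\le1,\qquad\|E_U\|_{\rm op}\le N/d_U . \tag{8}
$$

**From a model to a matrix.** Form the block matrix $A$ with blocks $A_{xz}=K^{(x)}K^{(z)}\rho^{1/2}$. If a symbol has several Kraus operators, collect all the corresponding products in that block. Stationarity gives $AA^\dagger=\mathcal V\rho\mathcal V^\dagger$, where $\mathcal V$ is the isometry formed by stacking the Kraus operators. So $A$ has a singular value decomposition
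$$
A=\sum_l\sqrt{\lambda_l}\,u_lv_l^\dagger .
$$
The numbers $\|A_{xz}\|^2=\mathbb P(zx)$ have uniform marginals and vanish wherever $B$ does.

**Rescaling.** For now, let $k_1,\dots,k_m$ be any positive integers and $\mu_1,\dots,\mu_m$ any positive numbers. Put $\tau=\sum_j\Lambda(k_j)/\mu_j$. Let $X_j$ be the sum of the first $k_j$ terms of the decomposition, so that $\langle A,X_j\rangle=\|X_j\|^2=\Lambda(k_j)$. Define
$$
r_j(x)=\frac N{\mu_j}\sum_z\|X_{j,xz}\|^2,\qquad c_j(z)=\frac N{\mu_j}\sum_x\|X_{j,xz}\|^2 .
$$
Both $r=\sum_jr_j$ and $c=\sum_jc_j$ have uniform average $\tau$. Set
$$
Y_{j,xz}=\frac{X_{j,xz}}{\mu_j\,(r(x)c(z))^{1/4}},\qquad\Omega_{ij}(x,z)=\langle Y_{i,xz},Y_{j,xz}\rangle .
$$
Whenever a denominator vanishes, so does its numerator, and we read the quotient as zero. Cauchy–Schwarz gives
$$
\tau^2\le\Big(\sum_{x,z}\|A_{xz}\|^2\sqrt{r(x)c(z)}\Big)\Big(\sum_{x,z}B_{xz}\Big\|\sum_jY_{j,xz}\Big\|^2\Big).
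$$
The first factor is at most $\tau$, by $\sqrt{rc}\le(r+c)/2$ and the uniform marginals. Therefore
$$
\tau\le\sum_{i,j}\langle B,\Omega_{ij}\rangle . \tag{9}
$$

**Two estimates.** From $1/\sqrt{rc}\le(1/r+1/c)/2$ we get
$$
\|Y_j\|^2\le\frac{a_j}{\mu_j},\qquad
a_j=\frac1{2N}\Big(\sum_x\frac{r_j(x)}{r(x)}+\sum_z\frac{c_j(z)}{c(z)}\Big),\qquad\sum_ja_j\le1 . \tag{10}
$$

Next, factor $X_j=L_jL_j'^\dagger$, where $L_j$ and $L_j'$ have columns $\lambda_l^{1/4}u_l$ and $\lambda_l^{1/4}v_l$ for $l\le k_j$. A subscript $x$ or $z$ selects a block of rows. Put $\ell_j(x)=\sum_{l\le k_j}\|u_{l,x}\|^2$, so that $\sum_x\ell_j(x)\le k_j$. By Cauchy–Schwarz,
$$
\|L_{j,x}\|^2=\sum_{l\le k_j}\sqrt{\lambda_l}\,\|u_{l,x}\|^2\le\sqrt{\mu_jr_j(x)\ell_j(x)/N}.
$$
Since $r_i,r_j\le r$, it follows that
$$
\sum_x\frac{\|L_{i,x}^\dagger L_{j,x}\|^2}{\mu_i\mu_jr(x)}\le\frac1N\sqrt{\frac{k_ik_j}{\mu_i\mu_j}} .
$$
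The same bound holds for $L'$ and $c$. Moreover,
$$
\Omega_{ij}(x,z)=\operatorname{Tr}\Bigg[\frac{L_{i,x}^\dagger L_{j,x}}{\sqrt{\mu_i\mu_jr(x)}}\;\frac{L_{j,z}'^\dagger L_{i,z}'}{\sqrt{\mu_i\mu_jc(z)}}\Bigg].
$$
This writes $\Omega_{ij}$ as a product of two matrices whose Hilbert–Schmidt norms we have just bounded. Its trace norm is at most the product of those norms. Equation (8) then gives
$$
|\langle E_U,\Omega_{ij}\rangle|\le\frac1{d_U}\sqrt{\frac{k_ik_j}{\mu_i\mu_j}} . \tag{11}
$$

The entrywise bound in Eq. (8) also gives $|\langle E_U,\Omega_{jj}\rangle|\le\|Y_j\|^2$. Taking $m=1$ and $\mu_1=1$ in Eqs. (9)–(11) proves Eq. (3).

**Diagonal terms.** From now on, take $\mu_j=\mu_{T_j}$, $d_j=d_{T_j}$ and $k_j=Rd_j$. Use Eq. (10) for $U=T_j$, and the better of the two estimates for the other sets. Isolation gives
$$
\sum_U\mu_U|\langle E_U,\Omega_{jj}\rangle|\le a_j+\sum_{U\ne T_j}\frac{\mu_U}{\mu_j}\min\Big(1,\frac{Rd_j}{d_U}\Big)\le a_j+R\delta . \tag{12}
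$$

**Cross terms.** Let $i\ne j$. By conjugate symmetry, assume $d_i\le d_j$. Isolation of $T_i$ gives $\mu_jd_i/(\mu_id_j)\le\delta$. Isolation of $T_j$ gives
$$
\sum_{U:\,d_U\ge d_j}\frac{\mu_U}{d_U}\le\frac{2\mu_j}{d_j},\qquad\sum_{U:\,d_U<d_j}\mu_U\le\delta\mu_j .
$$
By Eq. (11), the sets with $d_U\ge d_j$ contribute at most
$$
2R\sqrt{\frac{\mu_jd_i}{\mu_id_j}}\le2R\sqrt\delta
$$
to $|\langle B,\Omega_{ij}\rangle|$.

It remains to treat $W=\sum_{U:\,d_U<d_j}\mu_UE_U$. In a single block,
$$
E\circ E=\Big(1-\frac2D\Big)E+\frac1D\Big(1-\frac1D\Big)J,\qquad E\circ B=\Big(1-\frac1D\Big)B .
$$
The $E_U$ are linearly independent. Since $D\ge2$, the first identity shows that their entrywise products expand in them with nonnegative coefficients. The second gives $W\circ B=\vartheta B$ with $0\le\vartheta\le\delta\mu_j$.

Both $W\circ W$ and $W\circ(B-W)$ have nonnegative coefficients, and they sum to $\vartheta B$. So the coefficient of $E_U$ in $W\circ W$ lies in $[0,\delta\mu_j\mu_U]$. Cauchy–Schwarz, with Eqs. (10) and (12), now gives
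$$
|\langle W,\Omega_{ij}\rangle|^2\le\langle W\circ W,\Omega_{ii}\rangle\,\|Y_j\|^2\le\delta(1+R\delta)\le4R^2\delta .
$$

Each cross term in Eq. (9) therefore has modulus at most $4R\sqrt\delta$. Adding the diagonal terms,
$$
\tau\le1+mR\delta+4m(m-1)R\sqrt\delta\le1+4m^2R\sqrt\delta ,
$$
which is Eq. (4). $\square$

## References

1. S. Loomis and J. P. Crutchfield. Strong and weak optimizations in classical and quantum models of stochastic processes. *J. Stat. Phys.* 176, 1317 (2019). arXiv:1808.08639.
2. C. R. Shalizi and J. P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. *J. Stat. Phys.* 104, 817 (2001).
3. M. Gu, K. Wiesner, E. Rieper, and V. Vedral. Quantum mechanics can reduce the complexity of classical models. *Nat. Commun.* 3, 762 (2012).
4. J. R. Mahoney, C. Aghamohammadi, and J. P. Crutchfield. Occam's quantum strop: Synchronizing and compressing classical cryptic processes via a quantum channel. *Sci. Rep.* 6, 20495 (2016).
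5. Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco, and M. Gu. Optimal stochastic modeling with unitary quantum dynamics. *Phys. Rev. A* 99, 062110 (2019).
6. P. M. Riechers and T. J. Elliott. Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes. arXiv:2509.03004.
7. R. Sundar, J. Reaper, B. Cluskey, and T. J. Elliott. Echoes of the past: Two modes of collapse in quantum statistical complexity. arXiv:2612.28487.
8. A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44, 301 (2006).
9. A. P. Goucha and J. Gouveia. The phaseless rank of a matrix. arXiv:1909.02417.
10. R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Trans. Inf. Theory* 14, 154 (1968).
11. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 612 (2002).
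12. N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. arXiv:1503.07648.
13. F. C. Binder, J. Thompson, and M. Gu. Practical unitary simulator for non-Markovian complex processes. *Phys. Rev. Lett.* 120, 240502 (2018).
14. W. Y. Suen, J. Thompson, A. J. P. Garner, V. Vedral, and M. Gu. The classical-quantum divergence of complexity in modelling spin chains. *Quantum* 1, 25 (2017).
15. A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer (2011).
16. M. Fannes. A continuity property of the entropy density for spin lattice systems. *Commun. Math. Phys.* 31, 291 (1973).
17. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 237 (2012).
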